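\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{defi}{\sc Definition}[section]
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{Upper expectation regression when the covariates select the error
distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In upper expectation regression, a latent factor selects the law of each
error from an unknown class of $L$ distributions. We ask whether the
regression function can be recovered when the selection depends on the
covariates in an arbitrary way. No instrument or proxy is available, and
the distributions have no specified form. We prove that two regression
functions can produce the same law of the data if and only if their
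difference takes its values in $B-A$, for two sets of at most $L$ numbers.
Hence $L^2+1$ design points always identify a slope and $2L$ generic points
suffice. Neither number can be lowered. We then estimate the slope at a
polynomial rate, uniformly over all selection mechanisms and all error laws
with bounded first moments. For $L=2$ the minimax rate is exactly
$N^{-1/6}$. For $L\ge3$ it lies between $N^{-1/(4L)}$ and $N^{-1/(2L^2)}$,
and so is slower than the usual finite mixture rate. Under a nondegeneracy
condition the same estimator is root-$N$ consistent and asymptotically
normal.

\medskip
{\it Running head:} Covariate-dependent distribution uncertainty.
\end{abstract}

\section{Introduction}

Let $(X_1,Y_1),\dots,(X_N,Y_N)$ be independent copies of a pair
$(X,Y)\in\R^p\times\R$ that satisfies
\begin{equation}\label{model}
Y=g(X)+\varepsilon .
\end{equation}
The main case is $g(x)=\beta^Tx$. Lin, Dong, Song and Zhu (2014) let an
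unobserved factor $T$ choose the law of $\varepsilon$ from an unknown finite
class $\mathscr F=\{f_1,\dots,f_L\}$. If $f_t$ has mean $\mu_t$, the upper
expectation of the response is
$$\mathbb E[Y|X]=g(X)+\overline\mu,\qquad \overline\mu=\max_t\mu_t .$$

Their theory takes $\varepsilon$ to be independent of $X$. In their salary
example, however, the latent factors are age and experience, and they remark
that these may be related to job grade, which is a covariate. Once $T$
depends on $X$, it is a confounder. Least squares with an intercept then
converges to $\beta+{\rm Var}(X)^{-1}{\rm Cov}(X,\mu_T)$. All that remains
of the model is the finiteness of $\mathscr F$, and two problems arise.
\begin{itemize}
\item[{\it 1)}] Identifiability. A change of slope translates the
conditional law of the residual, and a change in the law of $T$ given $X$
may imitate the translation. For which designs can the imitation be exact?
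\item[{\it 2)}] Estimability. The members of $\mathscr F$ may overlap or
nearly coincide, and $P(T=t|X=x)$ need not be continuous in $x$. Can $\beta$
be estimated uniformly over all these possibilities?
\end{itemize}

Recent work on regression under distribution uncertainty, such as Li and
Yang (2026), keeps the independence assumption. Elsewhere, a confounder is
usually handled through instruments, through proxies (Miao, Geng and
Tchetgen Tchetgen, 2018), or through a linear non-Gaussian equation for $X$
(Lewbel, Schennach and Zhang, 2024). The closest results concern
nonparametric mixtures. Henry, Kitamura and Salani\'e (2014) describe what
is identified when a covariate moves the weights but not the components,
which is our model with $g$ known. Kitamura and Laage (2018) identify
switching regressions, including one with unrestricted covariate-dependent
weights. They exploit non-parallel regression curves and conditions on
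transforms of the errors. Here the curves are parallel and the components
are in general not identified, although their common slope is. Sgouritsa et
al.\ (2013), Kasahara and Shimotsu (2014) and Kwon and Mbakop (2021) count
latent classes by the rank of a joint law. We use that rank, and study how
it responds to a change of slope. We know of no earlier answer to either
problem for an unspecified class $\mathscr F$.

This paper solves the first problem completely, by an additive condition on
the design. The second problem has a positive answer for every $L$. We find
the minimax exponent for $L=2$ and bound it on both sides for $L\ge3$.

Section 2 defines the model and explains the idea behind identification.
Section 3 gives the criterion, the estimator and its properties. Section 4
treats fixed designs and discusses the limits of the results. All proofs are
in the Appendix.

\section{Definition of the model and motivation}

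\subsection{Covariate-dependent distribution uncertainty}

Fix $L\ge2$. Write $P_X$ for the law of $X$, which we call the design, and
$P_x$ for the law of $Y$ given $X=x$.

\begin{defi}
A measurable function $g$ is compatible with the law of $(X,Y)$ if there are
probability measures $f_1,\dots,f_L$ on $\R$ and measurable weights
$\pi_t(x)\ge0$, with $\sum_t\pi_t(x)=1$, such that for $P_X$-almost every
$x$ the law of $Y-g(X)$ given $X=x$ is
\begin{equation}\label{mix}
\sum_{t=1}^L\pi_t(x)f_t .
\end{equation}
Two functions are confusable under $P_X$ if both are compatible with one law
whose design is $P_X$. The slope is identifiable under $P_X$ if $\beta^Tx$
and $b^Tx$ are confusable only when $b=\beta$.
\end{defi}

Thus $\pi_t(x)=P(T=t|X=x)$, and constant weights give the model of Lin et
al.\ (2014). Weights may vanish and the $f_t$ may coincide, so $L$ is only
an upper bound. Two compatible functions may use different classes and
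different weights.

\subsection{Motivation}

{\it Example.} Let $L=2$, let $X$ take the values $0,1,2,3$, and put
$Y=2\lfloor X/2\rfloor+\xi$, with $\xi$ independent of $X$. The slope $0$ is
compatible, with errors $\xi$ and $\xi+2$. So is the slope $1$, with errors
$\xi$ and $\xi-1$. The reason is that $\{0,1,2,3\}=\{0,2\}-\{0,-1\}$, where
$B-A=\{b-a:a\in A,\ b\in B\}$. $\Box$

\medskip
Suppose for a moment that the errors are bounded above. The right endpoint
of (\ref{mix}) is the right endpoint of some $f_t$. The right endpoint of
$P_x$, minus $g(x)$, therefore takes at most $L$ values. Comparing two
compatible functions shows that every ambiguity has the form seen in the
example.

For unbounded errors there is no endpoint. A mean or a quantile cannot
replace it, since these take a continuum of values as the weights vary.
Tails need not help either: all translates of a logistic density have
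proportional tails. Nevertheless, a substitute for the endpoint exists for
every distribution.

\section{Methodology and theoretical properties}

\subsection{Identification}

Let $\mathcal M$ be the real vector space of finite signed measures on $\R$.

\begin{lemma}\label{val}
There is a map $\tau:\mathcal M\setminus\{0\}\to\R$ with two properties.
Translating a measure by $c$ adds $c$ to its value. On the nonzero elements
of any subspace of dimension $k$, the map takes at most $k$ values.
\end{lemma}

The construction is a degree valuation, a standard device of commutative
algebra. It reduces the identification problem to one without noise.

\begin{theorem}\label{ident}
The functions $g$ and $\widetilde g$ are confusable under $P_X$ if and only
if there are sets $A,B\subset\R$, each with at most $L$ elements, such that
\begin{equation}\label{crit}
g(X)-\widetilde g(X)\in B-A\quad\mbox{almost surely}.
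\end{equation}
When (\ref{crit}) holds, both representations can be chosen with smooth
positive error densities and with weights bounded away from zero.
\end{theorem}

No moment or regularity condition is needed. The last assertion shows that
assuming smoothness and positive weights would not change the criterion.

\begin{theorem}\label{design}
(i) If the support of $X$ is connected, two continuous compatible functions
differ by a constant on it.

(ii) The slope is identifiable if $a^TX$ has more than $L^2$ support points
for every $a\ne0$.

Now let $p=1$, and let $X$ have $K\le\infty$ support points.

(iii) The slope is not identifiable if $K\le2L-1$. If $2L\le K\le L^2$, it
is not identifiable for equally spaced points, and it is identifiable when
no two disjoint nonempty sets of support points have the same size and the
same sum.

(iv) If $K\le L$, every slope is compatible with every law. If $K>L$, at
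most $L(L+1)/2$ slopes are compatible with any one law. This number is
attained when $K=L+1$.
\end{theorem}

Part (i) does not require $L$ to be known, since it can be applied with the
larger of the two class sizes.

\subsection{Estimation of $\beta$}

From now on $g(x)=\beta^Tx$. Put
$h(x)=(x^\alpha/\sqrt{\alpha!})_{\alpha}$, where $\alpha$ runs over all
multi-indices. This is an element of the complex space $\ell^2$, and
$\langle h(x),h(x')\rangle=\exp(x^Tx')$. Define
$$\Psi_b(u)=E\big[e^{\ii u(Y-b^TX)}h(X)\big],\qquad
\widehat\Psi_b(u)=\frac1N\sum_{i=1}^Ne^{\ii u(Y_i-b^TX_i)}h(X_i).$$
If $\varphi_t$ is the characteristic function of $f_t$, then
$\Psi_\beta(u)=\sum_t\varphi_t(u)E[\pi_t(X)h(X)]$. At the true slope,
therefore, the curve stays in a subspace of dimension at most $L$.

Let $w$ be the standard normal density, and set
$$\|\Psi\|^2=\int\|\Psi(u)\|^2w(u)\,du,\qquad
d(\Psi)^2=\inf_{\dim S\le L}\int{\rm dist}^2(\Psi(u),S)\,w(u)\,du .$$
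We may view $\Psi$ as a Hilbert--Schmidt operator from $L^2(w)$ to $\ell^2$.
Then $d(\Psi)$ is its distance from the operators of rank at most $L$. Given
a parameter space $\Theta$, our estimator is any measurable choice of
\begin{equation}\label{est}
\widehat\beta\in\arg\min_{b\in\Theta}d(\widehat\Psi_b).
\end{equation}
The criterion is related to regression by dependence minimization (Mooij et
al., 2009), except that dependence of rank $L$ is tolerated. Minimizing a
distance from low rank is familiar from panel models (Bai, 2009).

We use two conditions.
\begin{itemize}
\item[{\it C1}.] $\|X\|\le1$, the slope lies in a compact set $\Theta$ with
nonempty interior, and $\int|e|f_t(de)\le M$ for all $t$, where $M>0$.
\item[{\it C2}.] For every $a\ne0$, $a^TX$ has more than $L^2$ support
points.
\end{itemize}
Any bounded design can be rescaled to meet {\it C1}. Condition {\it C2}
holds whenever $X$ has a density, and by Theorem \ref{design} the number
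$L^2$ in it cannot be lowered. For a polynomial $R$, let $\|R\|_1$ be the
sum of the moduli of its coefficients. By compactness, the two conditions
give a constant $\gamma\in(0,1]$ such that
\begin{equation}\label{gamma}
E|R(a^TX)|^2\ge\gamma\|R\|_1^2
\end{equation}
for all unit vectors $a$ and all complex polynomials of degree at most
$L^2$.

Put $\kappa=3$ if $L=2$, and $\kappa=L^2$ if $L\ge3$. The main step is the
following quantitative form of identifiability.

\begin{lemma}\label{inv}
Under {\it C1} and {\it C2},
$$d(\Psi_b)\ge c\|b-\beta\|^\kappa\quad\mbox{for all }b\in\Theta,$$
where $c>0$ depends only on $L$, $\gamma$, $M$ and $\Theta$.
\end{lemma}

The difficulty is that $c$ must not depend on the $f_t$ or the $\pi_t$.
These range over infinite-dimensional sets and may be almost linearly
dependent. The proof first replaces the characteristic functions by
polynomials of bounded degree. It then eliminates these polynomials by a
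differential resultant, a classical construction (see Chardin, 1991).

\begin{theorem}\label{rate}
Fix a design, $\Theta$ and $M$ as in {\it C1} and {\it C2}. With suprema
taken over all slopes, classes and weights allowed by {\it C1},
$$cN^{-1/m}\le\inf_{\widetilde\beta}\sup E\|\widetilde\beta-\beta\|
\le\sup E\|\widehat\beta-\beta\|\le CN^{-1/(2\kappa)},$$
where $m=6$ if $L=2$ and $m=4L$ if $L\ge3$. The infimum is over all
estimators, and $c,C>0$ do not depend on $N$. In particular, for $L=2$ the
minimax rate is $N^{-1/6}$, and $\widehat\beta$ attains it.
\end{theorem}

For comparison, a mixing distribution with $L$ atoms and a known, strongly
identifiable one-parameter kernel has minimax rate $N^{-1/(4L-2)}$ (Heinrich
and Kahn, 2018; see also Wu and Yang, 2020). Our problem has that rate for
$L=2$ and a strictly slower one for every $L\ge3$. In the laws that give the
lower bound, all weights tend uniformly to $1/L$. Thus the slow rates
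already occur under very weak confounding.

At a fixed law, the estimator can be much faster. Let $f_1,\dots,f_{L_0}$ be
the distinct members of $\mathscr F$, and let $r$ be the dimension of the
span of their weights in $L^2(P_X)$. Then $1\le r\le L_0\le L$.
\begin{itemize}
\item[{\it C3}.] The functions $u^j\varphi_t(u)$, for $0\le j\le L-r+1$ and
$t\le L_0$, are linearly independent.
\end{itemize}
This holds for distinct normal laws, which are the errors simulated by Lin
et al.\ (2014). Indeed, exponentials of distinct polynomials vanishing at
zero are linearly independent over the polynomials.

Let $\mathcal P$ be the orthogonal projection of $L^2(w)\otimes\ell^2$ onto
$$\{\varphi_t:t\le L_0\}^\perp\otimes\{E[\pi_t(X)h(X)]:t\le L_0\}^\perp .$$
Write $\Gamma_l=\mathcal P(\partial\Psi_b/\partial b_l)|_{b=\beta}$ and
$H=({\rm Re}\langle\Gamma_l,\Gamma_{l'}\rangle)_{l,l'\le p}$. Let $\Sigma$
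be the covariance matrix of the vector with coordinates
${\rm Re}\langle\Gamma_l,e^{\ii u\varepsilon}h(X)\rangle$.

\begin{theorem}\label{normal}
Under {\it C1}--{\it C3}, $\widehat\beta-\beta=O_p(N^{-1/(2(L-r+1))})$. If
$r=L$ and $\beta$ is interior to $\Theta$, then $H$ is positive definite and
$$\sqrt N(\widehat\beta-\beta)\stackrel d\longrightarrow
N(0,H^{-1}\Sigma H^{-1}).$$
\end{theorem}

\subsection{A summary of the algorithm}

{\it Step 1.} Form the $N\times N$ matrix $G_X=(\exp(X_i^TX_j))$.

{\it Step 2.} For a candidate $b$, compute the residuals $e_i=Y_i-b^TX_i$
and the matrix $G_b=(\exp\{-(e_i-e_j)^2/2\})$.

{\it Step 3.} Discard the $L$ largest eigenvalues of $N^{-2}G_bG_X$, and
minimize the sum of the others over $b\in\Theta$.

This sum equals $d(\widehat\Psi_b)^2$, because
$$\int\widehat\Psi_b(u)\widehat\Psi_b(u)^*w(u)\,du
=N^{-2}\sum_{i,j}(G_b)_{ij}h(X_i)h(X_j)^T$$
has the same nonzero eigenvalues as $N^{-2}G_bG_X$. The criterion need not
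be convex in $b$.

\section{Extension and discussion}

The labels need not be random. Let $x_i$ and $t_i$ be arbitrary fixed
sequences, and let the errors be independent with laws $f_{t_i}$. Take $P_X$
to be the empirical design, and $\pi_t(x)$ to be the proportion of label $t$
among the indices with $x_i=x$. Then $E\widehat\Psi_b=\Psi_b$, and the
deviation bound (\ref{dev}) below uses only independence. Hence the upper
bound of Theorem \ref{rate} holds for every label sequence, provided the
empirical designs satisfy (\ref{gamma}) with a fixed $\gamma$. The labels
may even be chosen after inspecting the whole design.

Our results determine how $\mathbb E[Y|X]$ varies with $X$. Its level
$\overline\mu$ is in general not identified, in agreement with Henry et al.\
(2014). For example, the transformation (\ref{spread}) below preserves the
law of the data, and it increases $\overline\mu$ unless all the means are
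equal.

A binary covariate satisfies (\ref{crit}) for any change in its coefficient.
All covariates in the salary model of Lin et al.\ (2014) are indicators, so
finiteness of $\mathscr F$ cannot by itself replace independence there.

The exact minimax exponent for $L\ge3$ remains open. We do not know whether
its reciprocal grows linearly or quadratically in $L$.

\section{Appendix: Proofs}

\noindent{\it Proof of Lemma \ref{val}.} Let $\mathcal R$ be the ring of
finitely supported signed measures under convolution. For $\rho\ne0$ let
$\deg\rho$ be the position of its rightmost atom, and put $\deg0=-\infty$.
Then $\deg(\rho*\rho')=\deg\rho+\deg\rho'$. The Fourier transform of a
nonzero $\rho$ has isolated zeros, and that of any $\nu\in\mathcal M$ is
continuous. Hence $\rho*\nu=0$ implies $\nu=0$.

By Zorn's lemma, choose a maximal family $(e_j)$ in $\mathcal M$ that is
linearly independent over $\mathcal R$. By maximality, each $\nu\ne0$
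satisfies a finite relation
$$\rho*\nu=\sum_j\rho_j*e_j,\qquad\rho\ne0 .$$
The $\rho_j$ are not all zero, since $\rho*\nu\ne0$. Define
$$\tau(\nu)=\max_j\deg\rho_j-\deg\rho .$$
A second relation, with coefficients $\rho'$ and $\rho_j'$, gives
$\rho'*\rho_j=\rho*\rho_j'$ for all $j$. So $\tau$ is well defined.
Translating $\nu$ amounts to translating every $\rho_j$, which proves the
first property.

Suppose $\tau(\nu_1)>\dots>\tau(\nu_k)$. Choose relations for these measures
with a common $\rho$. The rightmost atom among the coefficients of $\nu_1$
lies to the right of all atoms in the coefficients of the others. Thus
$\nu_1$ has coefficient zero in any vanishing real linear combination.
Repeating the argument shows that $\nu_1,\dots,\nu_k$ are linearly
independent. This proves the second property. $\Box$

\medskip
\noindent{\it Proof of Theorem \ref{ident}.} Let $g$ be compatible, and let
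$A$ be the set of values of $\tau$ on the span of $f_1,\dots,f_L$. By Lemma
\ref{val}, $|A|\le L$ and, outside a null set,
\begin{equation}\label{shadow}
\tau(P_x)-g(x)\in A .
\end{equation}
Likewise $\tau(P_x)-\widetilde g(x)\in B$ with $|B|\le L$. Subtraction gives
(\ref{crit}). Measurability of $\tau$ is not used.

Conversely, assume (\ref{crit}). Choose measurable $a(x)\in A$ and
$b(x)\in B$ with $g(X)+a(X)=\widetilde g(X)+b(X)$ almost surely. Let $Y$ be
this common value plus an independent logistic variable. Both functions are
compatible with the resulting law. Each uses $L$ translates $f_t$ of the
logistic density, with repetitions if necessary.

Ratios of such translates are bounded. Hence, with
$\overline f=L^{-1}\sum_tf_t$ and $\eta>0$ small,
\begin{equation}\label{spread}
f_t^\eta=(f_t-\eta\overline f)/(1-\eta)
\end{equation}
is a smooth positive density. The identity
$\sum_t\pi_tf_t=\sum_t\{(1-\eta)\pi_t+\eta/L\}f_t^\eta$ proves the last
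assertion. $\Box$

\medskip
\noindent{\it Proof of Theorem \ref{design}.} Parts (i) and (ii) follow from
$|B-A|\le L^2$.

For (iii), denote the support points by $x_1,\dots,x_K$. If $K\le2L-1$, they
all lie in $B-A$ for $B=\{x_k:k\le\min(K,L)\}$ and
$A=\{0\}\cup\{x_1-x_k:k>L\}$. For equal spacing, use an affine image of
$$\{0,\dots,L^2-1\}=\{0,L,\dots,(L-1)L\}-\{0,-1,\dots,-(L-1)\}.$$
Now let $K\ge2L$, and suppose that two slopes differing by $\Delta\ne0$ are
confusable. Write $\Delta x_k=b_k-a_k$ with $a_k\in A$ and $b_k\in B$. The
pairs $(a_k,b_k)$ are $K$ distinct edges of a bipartite graph with at most
$2L$ vertices. This graph contains a cycle. Its odd edges and its even edges
each cover every vertex of the cycle once. The two corresponding sets of
support points have the same size and the same sum.

For (iv), if $K\le L$, take the conditional laws of $Y-bX$ as the $f_t$. If
$K>L$, consider any finite set of compatible slopes. Choose $L+1$ distinct
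points at which (\ref{shadow}) holds for all of them. For each such slope
$b$, two of the points give the same value of $\tau(P_x)-bx$. So $b$ is one
of the $L(L+1)/2$ quotients $\{\tau(P_x)-\tau(P_{x'})\}/(x-x')$.

Finally, let $K=L+1$ and $Y=y_k$ on $\{X=x_k\}$, where the chords through
the points $(x_k,y_k)$ have distinct slopes. For each chord slope $b$, the
residual $Y-bX$ takes $L$ values, so $b$ is compatible. $\Box$

\medskip
\noindent{\it Proof of Lemma \ref{inv}.} Write $\beta-b=\Delta a$, with
$\Delta>0$ and $\|a\|=1$. Put $Z=a^TX$ and
$\varphi(u,x)=\sum_t\pi_t(x)\varphi_t(u)$, so that
\begin{equation}\label{psi}
\Psi_b(u)=E[e^{\ii u\Delta Z}\varphi(u,X)h(X)].
\end{equation}
Let $\theta=\gamma/8$. Take $\eta\in(0,1]$ with $M\eta\le\theta$ and
$\eta\,{\rm diam}\,\Theta\le\gamma/4$, and put $\delta=\eta\Delta$. In this
proof, $c$ and $C$ denote positive constants that depend only on $L$ and
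$\gamma$. In particular they do not depend on $\eta$.

We use the following form of the Remez and Markov inequalities (Borwein and
Erd\'elyi, 1995, Chapter 5). If $R$ is a polynomial of degree at most $k$
and $\Omega\subset[-1,1]$ has measure at least $1/10$, then
\begin{equation}\label{remez}
\max_{[-1,1]}\|R^{(l)}\|\le C_k\sup_\Omega\|R\|\quad\mbox{for all }l\ge0 .
\end{equation}
Applying real linear functionals extends this to coefficients in a Hilbert
space. It follows that $\|R\|\ge(2C_k)^{-1}\max_{[-1,1]}\|R\|$ on $[-1,1]$
outside a set of measure less than $1/10$.

\smallskip
{\it Step 1: finitely many test functions.} Let $n=2L^2$, and define
$Jy=(E[Z^jy])_{0\le j\le n}$ for $y\in L^2(P_X)$. By the multinomial
theorem, $(a^Tx)^j$ is the inner product of $h(x)$ with a vector of norm
$\sqrt{j!}$. So there is a linear map $\Lambda$, of norm at most $C$, with
$\Lambda E[yh(X)]=Jy$.

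Fix any subspace $S_0\subset\ell^2$ of dimension at most $L$, and put
$$d_0^2=\int{\rm dist}^2(\Psi_b(u),S_0)\,w(u)\,du .$$
Let $\Pi$ be the orthogonal projection of $\mathbb C^{n+1}$ onto
$\Lambda S_0$. For $v\in[-1,1]$ set
$$e_v=\sum_{j=0}^{L^2}\frac{(\ii v\delta Z)^j}{j!},\qquad
J_vy=(I-\Pi)J(e_vy).$$
The remainder $e^{\ii v\delta Z}-e_v$ and all its derivatives in $v$ are
bounded by $3\delta^{L^2+1}$. Substituting $u=\eta v$ in (\ref{psi}) gives
\begin{equation}\label{zeta}
\int_{-1}^1\|J_v\varphi(\eta v,\cdot)\|^2dv\le\zeta^2,\qquad
\zeta:=C_0(\eta^{-1/2}d_0+\delta^{L^2+1}),
\end{equation}
where $C_0\ge1$ depends only on $L$. We shall prove that
\begin{equation}\label{goal}
\zeta\ge c\delta^\kappa .
\end{equation}
This is enough. Since $\kappa\le L^2$, we may then fix $\eta$, in terms of
$L,\gamma,M,\Theta$, so small that $C_0\delta^{L^2+1}\le c\delta^\kappa/2$.
It follows that $d_0\ge c\eta^{\kappa+1/2}\Delta^\kappa$ for every $S_0$.

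\smallskip
{\it Step 2: replacement by polynomials.} Let $U$ be the complex span of the
$\pi_t$ in $L^2(P_X)$. It contains $1$ and every $\varphi(u,\cdot)$. On $U$
consider
$$F_v(y)=\theta^{-2}\|y-1\|^2+\zeta^{-2}\|J_vy\|^2 .$$
We have $|\varphi(\eta v,x)-1|\le M\eta\le\theta$. With (\ref{zeta}), this
gives $\int_{-1}^1\min_UF_v\,dv\le3$. Thus
$\Omega=\{v\in[-1,1]:\min_UF_v\le4\}$ has measure at least $1$.

With $J_v$ restricted to $U$, the minimizer is
$(I+\theta^2\zeta^{-2}J_v^*J_v)^{-1}1$. By Cramer's rule it equals
$y(v)/q(v)$, where $y$ is a $U$-valued polynomial and $q$ is a polynomial
that is positive on $\R$. Both have degree at most $2L^3$. Normalize them so
that $\max_{[-1,1]}q=1$. On $\Omega$,
\begin{equation}\label{omega}
\|y(v)/q(v)-1\|\le2\theta,\qquad\|J_vy(v)\|\le2\zeta .
\end{equation}
By (\ref{remez}), the polynomials $y(v)$ and $\zeta^{-1}J_vy(v)$, and all
their derivatives, are bounded by $C$ on $[-1,1]$. Define
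$$\Phi(v)=e^{\ii v\delta Z}y(v),\qquad s(v)=\Pi J(e_vy(v)).$$
Then $J\Phi-s=J_vy+J\{(e^{\ii v\delta Z}-e_v)y\}$, and therefore
\begin{equation}\label{close}
\|(J\Phi-s)^{(l)}(v)\|\le C\zeta\qquad(|v|\le1,\ 0\le l\le2L).
\end{equation}

\smallskip
{\it Step 3: two differential equations.} The coordinates of $y(v)$ in a
basis of $U$ lie in an $L$-dimensional space $V$ of scalar polynomials of
degree at most $3L^3$. Since $\Pi$ has rank at most $L$, the components of
$s(v)$ lie in another such space $W$. Choose bases of $V$ and $W$ whose
coefficient vectors are orthonormal, and let $\omega_V,\omega_W$ be their
Wronskians. Linearly independent polynomials have a nonzero Wronskian, and
the set of orthonormal $L$-tuples is compact. Hence the maxima of
$|\omega_V|$ and $|\omega_W|$ on $[-1,1]$ are at least $c$.

Write $\partial=d/dv$. Let
$$\mathcal A=\partial^L+\sum_{j<L}A_j(v)\partial^j,\qquad
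\mathcal B=\partial^L+\sum_{j<L}B_j(v)\partial^j$$
be the operators that annihilate $V$ and $W$. By the Wronskian formula,
$\omega_VA_j$ and $\omega_WB_j$ are polynomials whose degrees and
coefficients are bounded by $C$. Put $\alpha_j=B_j-A_j$.

By the consequence of (\ref{remez}), there is a point $v_0\in\Omega$ at
which each of the four polynomials
$q,\ \omega_V,\ \omega_W,\ \omega_V\omega_W\alpha_1$ has modulus at least
$c$ times its maximum on $[-1,1]$. From now on all quantities are evaluated
at $v_0$, after any differentiation. The $A_j$, the $B_j$ and their first
$L$ derivatives are bounded by $C$. Moreover,
\begin{equation}\label{good}
q\ge c,\qquad|\alpha_1'|\le C|\alpha_1|,\qquad
\|\Phi/q-1\|\le2\theta+\delta\le\gamma/2 .
\end{equation}
The second bound follows from (\ref{remez}) and the quotient rule, and the
third from (\ref{omega}). Since $\mathcal Bs\equiv0$, (\ref{close}) shows
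that
\begin{equation}\label{test}
|E[R(Z)\,\partial^k\mathcal B\Phi]|\le C\zeta\|R\|_1
\qquad(k<L,\ \deg R\le n).
\end{equation}

\smallskip
{\it Step 4: elimination.} For $\lambda\in\mathbb C$, let
$\mathcal B_\lambda=e^{-\lambda v}\mathcal Be^{\lambda v}$. It is obtained
from $\mathcal B$ by replacing $\partial$ with $\partial+\lambda$. For
$\chi\in V$, the equation $\mathcal A\chi=0$ removes all derivatives of
order $L$ or more, so
$$\partial^k\mathcal B_\lambda\chi
=\sum_{j<L}\mathsf M_{kj}(\lambda)\chi^{(j)},\qquad0\le k<L .$$
The matrix $\mathsf M(\lambda)$ is $\lambda^LI$ plus a polynomial of lower
degree with coefficients bounded by $C$. Thus $D=\det\mathsf M$ is monic of
degree $L^2$. Let $D_0,\dots,D_{L-1}$ be the cofactors of the column $j=0$.
They have bounded coefficients and degree at most $L(L-1)$. Cramer's rule
gives
$$D(\lambda)e^{\lambda v}\chi
=\sum_{k<L}D_k(\lambda)(\partial-\lambda)^k\mathcal B(e^{\lambda v}\chi).$$

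Apply this with $\lambda=\ii\delta Z$ and $\chi(v)=y(v)(X)$, so that
$e^{\lambda v}\chi=\Phi$. Write $D^\delta(z)=D(\ii\delta z)$, and define
$D_k^\delta$ similarly. Multiply by $\overline{D^\delta(Z)}$ and take
expectations. The polynomials in $Z$ on the right have degree at most
$L^2+L(L-1)+L-1\le n$. By (\ref{test}),
$$\big|E[|D^\delta(Z)|^2\Phi]\big|
\le C\zeta\|D^\delta\|_1\max_k\|D_k^\delta\|_1 .$$
Since $|D^\delta(Z)|\le\|D^\delta\|_1$, (\ref{gamma}) and (\ref{good}) show
that the left side is at least $q\gamma\|D^\delta\|_1^2/2$. Hence
\begin{equation}\label{key}
\|D^\delta\|_1\le C\zeta\max_k\|D_k^\delta\|_1 .
\end{equation}
Here $\|D^\delta\|_1\ge\delta^{L^2}$ and $\|D_k^\delta\|_1\le C$. This
proves (\ref{goal}) for $L\ge3$.

\smallskip
{\it Step 5: the case $L=2$.} We may assume $\zeta\le\delta$, since
otherwise (\ref{goal}) is immediate. Put $P=2\lambda+\alpha_1$ and
$Q=\lambda^2+B_1\lambda+\alpha_0$. Then
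$\mathcal B_\lambda\chi=Q\chi+P\chi'$ and, with primes denoting derivatives
in $v$,
$$\mathsf M=\begin{pmatrix}Q&P\\Q'-A_0P&P'+Q-A_1P\end{pmatrix}.$$
The two leading terms of $D$ are $\lambda^4+2\alpha_1\lambda^3$. So
$\|D^\delta\|_1\ge\delta^3(\delta+|\alpha_1|)$.

Take expectations in $\mathcal B\Phi=e^{\lambda v}(Qy+Py')$, with
$\lambda=\ii\delta Z$. By (\ref{test}),
$|\alpha_0E\Phi|\le C(\zeta+\delta+|\alpha_1|)$. By (\ref{good}),
$|E\Phi|\ge c$. Thus $|\alpha_0|\le C(\delta+|\alpha_1|)$. The cofactors are
$D_0=\alpha_1'+Q-A_1P$ and $D_1=-P$. Using (\ref{good}) once more, we get
$\|D_k^\delta\|_1\le C(\delta+|\alpha_1|)$. The factor $\delta+|\alpha_1|$
cancels in (\ref{key}), which leaves $\delta^3\le C\zeta$. $\Box$

\medskip
\noindent{\it Proof of Theorem \ref{rate}.} {\it Upper bound.} Let
$\Theta\subset[-\rho,\rho]^p$, and expand $e^{-\ii ub^TX_i}$ in powers of
$b$. The coefficient of $b^\alpha/\alpha!$ in $\widehat\Psi_b-\Psi_b$ is the
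centered average of the independent elements
$(-\ii u)^kX_i^\alpha e^{\ii uY_i}h(X_i)$, where $k=|\alpha|$. Each has
squared norm at most $e\,2^kk!$. Therefore
\begin{equation}\label{dev}
E\sup_{b\in\Theta}\|\widehat\Psi_b-\Psi_b\|
\le\sqrt{\frac eN}\sum_{k\ge0}\frac{(\sqrt2\,p\rho)^k}{\sqrt{k!}}
\le CN^{-1/2}.
\end{equation}
The function $d$ is $1$-Lipschitz and $d(\Psi_\beta)=0$. So (\ref{est})
implies
\begin{equation}\label{basic}
d(\Psi_{\widehat\beta})\le2\sup_{b\in\Theta}\|\widehat\Psi_b-\Psi_b\| .
\end{equation}
Lemma \ref{inv} and Jensen's inequality now give the upper bound.

\smallskip
{\it Lower bound: two polynomials.} We construct real polynomials
$\phi,\psi$ in two scalar variables, both of the form
\begin{equation}\label{form}
1+\sum_{j=1}^{L-1}a_j(u)b_j(x),\qquad a_j(0)=b_j(0)=0,
\end{equation}
such that $e^{ux}\phi-\psi$ has no term of total degree less than $m$. Put
$z=ux$. The Pad\'e polynomials
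$$Q_\ell(z)=\sum_{j=0}^{\ell-1}\binom{\ell-1}j
\frac{(2\ell-2-j)!}{(2\ell-2)!}(-z)^j$$
satisfy $e^zQ_\ell(z)-Q_\ell(-z)=c_\ell z^{2\ell-1}+O(z^{2\ell})$ for a real
constant $c_\ell$ (Baker and Graves-Morris, 1996, Chapter 1). For $L=2$,
take $\phi=Q_2(z)$ and $\psi=Q_2(-z)$.

For $L\ge3$, write $Q_L(\pm z)=\sum_jq_j^\pm z^j$ and
$zQ_{L-1}(\pm z)=\sum_jr_j^\pm z^j$. Then $q_j^\pm\ne0$ for $j<L$, while
$q_1^\pm=\mp1/2$ and $r_1^\pm=1$. With $k=2L-2$ and $\sigma=c_L/4$, set
\begin{align*}
\phi^\pm&=1+\sum_{j=1}^{L-1}
\frac{(q_j^\pm+r_j^\pm u^k)(q_j^\pm+\sigma r_j^\pm x^k)}{q_j^\pm}\,u^jx^j\\
&=Q_L(\pm z)+(u^k+\sigma x^k)\,zQ_{L-1}(\pm z)
\mp2\sigma z^{2L-1}+O(z^{2L}).
\end{align*}
Take $\phi=\phi^+$ and $\psi=\phi^-$. Then
$$e^z\phi-\psi=(c_L-4\sigma)z^{2L-1}+O(z^{2L})
+(u^k+\sigma x^k)\,O(z^{2L-2}).$$
The first term vanishes. The others have total degree at least
$\min(4L,6L-6)=4L$.

\smallskip
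{\it Lower bound: two laws.} Let $f_0$ be a logistic density with first
absolute moment at most $M/2$. It satisfies
$|f_0^{(j)}(y+t)|\le C_jf_0(y)$ for $|t|\le1$. Put $\mathsf D=-d/dy$, let
$x$ now denote the first coordinate of the covariate, and let $s>0$ be
small. Given a polynomial of the form (\ref{form}), define, for $j<L$,
\begin{gather*}
f_j=f_0+a_j(s\mathsf D)f_0,\qquad f_L=f_0-\sum_{j<L}a_j(s\mathsf D)f_0,\\
\pi_L=\frac1L\Big(1-\sum_{j<L}b_j(sx)\Big),\qquad\pi_j=\pi_L+b_j(sx).
\end{gather*}
The $f_t$ integrate to one and equal $(1+O(s))f_0$. The $\pi_t$ sum to one
and equal $1/L+O(s)$. So they are densities and weights allowed by {\it C1}.
Their mixture is $\phi(s\mathsf D,sx)f_0$ or $\psi(s\mathsf D,sx)f_0$,
according to the polynomial used.

Fix $\beta_0$ interior to $\Theta$. Combine $\phi$ with the slope
$\beta_0+(s^2,0,\dots,0)^T$, and $\psi$ with the slope $\beta_0$. The two
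conditional densities of $Y-\beta_0^TX$ differ by
$$[\phi(s\mathsf D,sx)f_0](y-s^2x)-[\psi(s\mathsf D,sx)f_0](y).$$
The Taylor coefficients of this expression in $s$ are those of the formal
series $\{e^{s^2x\mathsf D}\phi(s\mathsf D,sx)-\psi(s\mathsf D,sx)\}f_0$.
They vanish below order $m$. By Taylor's theorem, the difference is at most
$Cs^mf_0(y)$ in modulus.

Both densities are at least $f_0/2$, so the chi-square divergence for one
observation is at most $Cs^{2m}$. Take $s=cN^{-1/(2m)}$ with $c$ small. The
two laws of the sample are then within $1/2$ in total variation. Le Cam's
two-point bound gives a risk of at least $s^2/4$. $\Box$

\medskip
\noindent{\it Proof of Theorem \ref{normal}.} Put $k=L-r+1$. We claim that,
for the given law,
\begin{equation}\label{local}
d(\Psi_b)\ge c\|b-\beta\|^k\quad\mbox{on }\Theta .
\end{equation}
Otherwise there is a sequence $\beta-b_n=\Delta_na_n$, with unit vectors
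$a_n\to a$, such that $d(\Psi_{b_n})=o(\Delta_n^k)$. Lemma \ref{inv} forces
$\Delta_n\to0$. By (\ref{psi}),
$$\Psi_{b_n}(u)=\sum_{j\le k}\sum_{t\le L_0}
\frac{(\ii u\Delta_n)^j}{j!}\varphi_t(u)E[(a_n^TX)^j\pi_t(X)h(X)]
+O(\Delta_n^{k+1})$$
in norm. Choose projections $\Pi_n$ of rank at most $L$ with
$\|(I-\Pi_n)\Psi_{b_n}\|=o(\Delta_n^k)$. By {\it C3},
$(I-\Pi_n)E[(a_n^TX)^j\pi_t(X)h(X)]\to0$ for all $j\le k$ and $t\le L_0$.
Hence, with $Z=a^TX$, the vectors $E[Z^j\pi_t(X)h(X)]$ span a space of
dimension at most $L$.

The map $y\mapsto E[yh(X)]$ is injective, because polynomials are dense in
$L^2(P_X)$. Let $U_j={\rm span}\{Z^l\pi_t:l\le j,\ t\le L_0\}$. We have
shown that $\dim U_k\le L$. Since $\dim U_0=r$, it follows that
$U_j=U_{j+1}$ for some $j<k$. This space contains $1$ and is invariant under
multiplication by $Z$. It therefore contains all powers of $Z$, which
contradicts {\it C2}. This proves (\ref{local}), and the stated rate follows
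from (\ref{dev}) and (\ref{basic}).

Now let $r=L$. Then $k=1$ and $\Psi_\beta$ has rank exactly $L$. Write
operators in block form, so that $\Psi_\beta$ consists of one invertible
$L\times L$ block $G$ and $\mathcal P$ extracts the $(2,2)$ block. For small
$F$, the operator $\Psi_\beta+F$ has rank at most $L$ exactly when
$F_{22}=F_{21}(G+F_{11})^{-1}F_{12}$. Consequently
\begin{equation}\label{expand}
d(\Psi_\beta+F)=\|\mathcal PF\|+O(\|F\|^2).
\end{equation}
For the upper bound, change only $F_{22}$. For the lower bound, note that a
nearest operator of rank at most $L$ is within $2\|F\|$ of $\Psi_\beta$, so
its $(2,2)$ block is $O(\|F\|^2)$.

By (\ref{local}) and (\ref{expand}), $\|\sum_lt_l\Gamma_l\|\ge c\|t\|$ for
$t\in\R^p$. So $H$ is positive definite. Put
$\xi_N=\sqrt N(\widehat\Psi_\beta-\Psi_\beta)=O_p(1)$. The second
derivatives of $\widehat\Psi_b$ in $b$ are bounded by a constant, and the
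first derivatives at $\beta$ obey the law of large numbers. Hence, uniformly
for bounded $t$,
$$N\,d(\widehat\Psi_{\beta+t/\sqrt N})^2
=\Big\|\mathcal P\xi_N+\sum_lt_l\Gamma_l\Big\|^2+o_p(1).$$
The quadratic on the right is strictly convex, $\beta$ is interior, and
$\sqrt N(\widehat\beta-\beta)=O_p(1)$. It follows that
$$\sqrt N(\widehat\beta-\beta)
=-H^{-1}\big({\rm Re}\langle\Gamma_l,\xi_N\rangle\big)_{l\le p}+o_p(1).$$
The vector in parentheses is a normalized sum of bounded, centered,
independent and identically distributed vectors with covariance $\Sigma$.
The central limit theorem completes the proof. $\Box$

\section*{References}
\begin{description}
\item Bai, J. (2009). Panel data models with interactive fixed effects.
{\it Econometrica} {\bf 77}, 1229--1279.
\item Baker, G. A. and Graves-Morris, P. (1996). {\it Pad\'e Approximants},
2nd ed. Cambridge University Press.
\item Borwein, P. and Erd\'elyi, T. (1995). {\it Polynomials and Polynomial
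Inequalities}. Springer.
\item Chardin, M. (1991). Differential resultants and subresultants. In
{\it Fundamentals of Computation Theory}, LNCS {\bf 529}, 180--189.
\item Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal
minimax rates for finite mixture estimation. {\it Ann. Statist.} {\bf 46},
2844--2870.
\item Henry, M., Kitamura, Y. and Salani\'e, B. (2014). Partial
identification of finite mixtures in econometric models. {\it Quant. Econ.}
{\bf 5}, 123--144.
\item Kasahara, H. and Shimotsu, K. (2014). Non-parametric identification
and estimation of the number of components in multivariate mixtures.
{\it J. R. Statist. Soc. B} {\bf 76}, 97--111.
\item Kitamura, Y. and Laage, L. (2018). Nonparametric analysis of finite
mixtures. arXiv:1811.02727.
\item Kwon, C. and Mbakop, E. (2021). Estimation of the number of components
of nonparametric multivariate finite mixture models. {\it Ann. Statist.}
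{\bf 49}, 2178--2205.
\item Lewbel, A., Schennach, S. M. and Zhang, L. (2024). Identification of a
triangular two equation system without instruments. {\it J. Bus. Econ.
Statist.} {\bf 42}, 14--25.
\item Li, X. and Yang, S. (2026). Robust linear regression under latent
group heterogeneity. arXiv:2604.24534.
\item Lin, L., Dong, P., Song, Y. and Zhu, L. (2014). Upper expectation
parametric regression. arXiv:1412.3000.
\item Miao, W., Geng, Z. and Tchetgen Tchetgen, E. J. (2018). Identifying
causal effects with proxy variables of an unmeasured confounder.
{\it Biometrika} {\bf 105}, 987--993.
\item Mooij, J., Janzing, D., Peters, J. and Sch\"olkopf, B. (2009).
Regression by dependence minimization and its application to causal
inference in additive noise models. In {\it Proc. ICML}, 745--752.
\item Sgouritsa, E., Janzing, D., Peters, J. and Sch\"olkopf, B. (2013).
Identifying finite mixtures of nonparametric product distributions and
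causal inference of confounders. arXiv:1309.6860.
\item Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures
via denoised method of moments. {\it Ann. Statist.} {\bf 48}, 1981--2007.
\end{description}

\end{document}
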